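# Unbiased Federated Learning Must Take Attendance: A Near-Tight Information Bound for Averaging over Unknown Lossy Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging is biased when the uplinks of the $m$ clients fail with unequal, unknown probabilities. The standard corrections either track clients at the server or, like implicit gossiping, let each client know whether it was heard. We prove that such bookkeeping is unavoidable. We measure it by the *attendance information* $K$: the mutual information between the sets of clients heard and everything that is stored or sent back.

On scalar quadratic objectives with heterogeneity $\zeta$, every $T$-round protocol that finds the minimizer to within $\epsilon\le\zeta$ has, in the worst case,
$$K+1\ \ge\ \frac{\min\{m,\ \zeta^2/\epsilon^2\}}{e^{O(\sqrt{\log m})}\,\log(2T)}.$$
This holds even with perfect downlinks, independent failures, and time-invariant probabilities in any fixed subinterval of $(0,1)$. Simple polling attains $K=O(\min\{m,\zeta^2/\epsilon^2\})$ when both directions are unreliable, provided their success probabilities are bounded below by a constant.

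At accuracy $\zeta/\sqrt m$, a server without acknowledgments must therefore store or broadcast $m^{1-o(1)}$ bits, summed over the rounds, where implicit gossiping uses $O(\log^2m)$. We also show that if each client's attendance is protected by a constant Rényi privacy budget, composed over rounds, the optimal error on the same instances is $\zeta m^{-\Theta(1/\log\log m)}$.

## 1 Introduction

In federated learning, a parameter server trains a model from updates that clients compute on their own data. Over wireless links, many updates never arrive. The loss rates differ between clients and are rarely known, so averaging what does arrive favors the well-connected clients.

Xiang, Ioannidis, Yeh, Joe-Wong and Su [1] found an economical remedy. Their algorithm, FedPBC, averages the models received in a round and returns the average to exactly the clients that contributed. These clients gossip implicitly, and the mean of all local models is conserved. The server keeps no client records and estimates no probabilities. Unreliable bidirectional links and linear speedup are left open in [1].

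FedPBC does use one per-client resource. Receiving the average tells a client that its upload succeeded, so the broadcast doubles as an acknowledgment. This signal disappears when the broadcast is common to all clients and the downlinks fail independently of the uplinks. Could another mechanism remove the bias just as cheaply? The server still sees a constant fraction of the population in every round, and it could apply any sketch, code or calibration to what it sees.

In this paper, we show that no such mechanism exists. Up to a subpolynomial factor, a protocol that retains or reveals $K$ nats about who was heard is, in the worst case, no more accurate than a poll of $K$ random clients.

**Contributions.**

- We prove a lower bound on the attendance information of every protocol (Theorem 1). Clients may be stateful, and computation and uplink messages are unlimited. The hard instances are the quadratics used in [1] to exhibit the bias of federated averaging. Their link probabilities are constant in time and may all lie in, say, $[0.98,0.99]$.
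- We show that the bound is tight up to a factor $e^{O(\sqrt{\log m})}\log(2T)$, using an elementary algorithm for unreliable bidirectional links (Proposition 2). This determines, up to a factor $m^{o(1)}$, the trade-off between rounds, bits and accuracy on these instances for servers that have bounded memory and broadcast or that see only sums (Corollary 1).
- We show that a constant per-client privacy budget for attendance, under round-by-round Rényi accounting, rules out every polynomial rate in $m$. We determine the optimal rate up to the constant in the exponent (Theorem 2).

## 2 Related Work

### 2.1 Bias Correction over Unreliable Links

Existing corrections use attendance in different ways. MIFA [4] stores each client's last update, and FedAU [5] records each client's participation intervals. In FedPBC [1], and in FedAWE [2], which achieves linear speedup, clients know when they were active. In the over-the-air variant [3], each device observes its own channel.

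The consensus literature is similar. Push-sum converges to a wrong value under unnoticed losses [8], and the running-sum repair keeps state for every incoming link [6, 7]. These works analyze particular algorithms. Our bound applies to all of them and to any alternative.

### 2.2 Lower Bounds for Distributed Estimation

Counting each client once is a form of duplicate-insensitive aggregation [9]. For worst-case arrival orders, $\Omega(1/\epsilon^2)$ memory bounds follow from the two-party Gap-Hamming problem [10, 11]. The closest result to ours is that of Hadar, Liu, Polyanskiy and Shayevitz [12]: two parties exchanging $K$ bits estimate a correlation with squared error $\Theta(1/K)$.

Splitting our rounds between two parties gives no bound, because any $O(\log m)$ rounds reveal all the data with high probability. The Fisher information bounds of Barnes, Han and Özgür [13] require samples that are independent given the parameter. Our rounds are correlated through the hidden instance, and that correlation carries the entire signal.

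We borrow three tools: Chebyshev moment matching, as used by Wu and Yang for support estimation [14]; the pinning argument of Montanari [15] and Raghavendra and Tan [16]; and the entropic proof of the level-one inequality by Impagliazzo, Moore and Russell [17]. Theorem 2 is related in spirit to the two-party privacy lower bounds of McGregor et al. [21].

## 3 Problem Formulation

A server and $m\ge3$ clients minimize
$$F(x)=\frac1m\sum_{i=1}^mF_i(x).$$
In round $t$, the uplink of client $i$ works with an unknown probability $p_i^t\ge c$. Let $\mathcal A^t$ be the set of clients whose uplinks work. Link outcomes are independent across clients, rounds and directions, unless stated otherwise.

A *seed* $R$, independent of the objectives and the uplinks, collects the shared coins, the clients' coins and the downlink outcomes. A protocol repeats the following for $t=1,\dots,T$.

1. Client $i$ computes a message of any length from $F_i$, $R$ and the earlier records $Y^{<t}$.
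2. The server receives the messages and identities of the clients in $\mathcal A^t$.
3. From these, $R$, $Y^{<t}$ and fresh coins, the server produces a *record* $Y^t$.

The output $\hat x$ is a function of the *transcript* $(R,Y^1,\dots,Y^T)$. The record stands for everything that survives the round: server memory, broadcasts, acknowledgments, and anything clients sense about their uplinks. Giving every party access to all records only strengthens our lower bounds.

**Definition 1.** The *attendance information* of a protocol on a fixed instance is
$$K=\sum_{t=1}^TI(\mathcal A^t;Y^t\mid R,Y^{<t}).$$

Since the instance is fixed, anything determined by the data and the seed is free, including a model of any dimension and precision.

**Notations.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and TV is total variation distance. For non-discrete records, sums over $y$ denote integrals against a dominating measure.

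## 4 A Case Study on the Acknowledgments in FedPBC

Fix $0<c<c'<1$ and $\zeta>0$. Let $\mathcal H$ be the family of instances with perfect downlinks and
$$F_i(x)=\tfrac12(x-u_i)^2,\qquad u_i\in\{-\zeta,\zeta\},\qquad p_i^t=p_i\in[c,c'].$$
The minimizer is $x^\star=\frac1m\sum_iu_i$. These instances satisfy the assumptions of [1] with smoothness $1$, exact gradients and heterogeneity at most $\zeta$.

For $0<\epsilon\le\zeta$, call a protocol *$\epsilon$-accurate* if $\mathbb P(|\hat x-x^\star|\le\epsilon)\ge2/3$ on every instance of $\mathcal H$. Write
$$n_\epsilon=\min\{m,\ \zeta^2/\epsilon^2\}.$$

**Proposition 1.** Run FedPBC on $\mathcal H$ from $x^0=0$, with one local step per round and step sizes $1,0,0,\dots$, delivering each average exactly to $\mathcal A^t$. The server's model satisfies
$$\mathbb E(x^T-x^\star)^2\le(m+1)\zeta^2(1-c^2)^T.$$

This is the usual gossip contraction. Rounding each broadcast to precision $\epsilon/(2T)$ changes the result by at most $\epsilon/2$. For fixed $c$ and $\epsilon=\zeta/\sqrt m$, FedPBC thus needs $O(\log m)$ rounds with $O(\log m)$ bits of server memory and broadcast.

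Its record, however, also contains the set of recipients, which is $\mathcal A^t$ itself. FedPBC uses $\Theta(m)$ nats of attendance information per round.

## 5 Algorithm: Federated Roll Call (FedRC)

Our benchmark is minibatch stochastic gradient descent with retransmissions. We claim no novelty for its design.

> **Algorithm 1: FedRC.** Input: $x^0$, cohort size $b$, step size $\gamma$, number of epochs $N$.
>
> For $\ell=0,\dots,N-1$:
>
> 1. The shared coins select a uniformly random cohort of $b$ clients.
> 2. The server broadcasts $(\ell,x^\ell)$ in every round of the epoch.
> 3. On first hearing this, a cohort member computes one stochastic gradient $g_i^\ell$ at $x^\ell$. It resends $(\ell,g_i^\ell)$ until it hears of a later epoch.
> 4. The server keeps a $b$-bit checklist and adds each member's gradient once. When the list is complete, it sets $x^{\ell+1}=x^\ell-\frac\gamma b\sum_ig_i^\ell$.

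**Proposition 2.** Suppose that uplinks and downlinks work with arbitrary time-varying probabilities, all at least $c$.

(i) FedRC takes at most $N(4+2\log b)/c$ rounds in expectation, and $K\le Nb(1+\log(2/c))$.

(ii) Suppose $F$ is $L$-smooth and bounded below by $F^\star$, the stochastic gradients are independent and unbiased with variance at most $\sigma^2$, and $\frac1m\sum_i\|\nabla F_i-\nabla F\|^2\le\beta^2\|\nabla F\|^2+\zeta^2$. If $\gamma\le1/(L(1+\beta^2))$, then
$$\frac1N\sum_{\ell<N}\mathbb E\|\nabla F(x^\ell)\|^2\le\frac{2(F(x^0)-F^\star)}{\gamma N}+\frac{\gamma L(\sigma^2+\zeta^2)}{b}.$$

(iii) On the objectives of $\mathcal H$, FedRC achieves error at most $\epsilon$ with probability at least $2/3$, using $K=O(n_\epsilon\log(2/c))$ and $T=O(\log(2n_\epsilon)/c)$.

FedRC tolerates failures in both directions, but its speedup is only the length of its checklist. The next section shows that this limitation is essentially unavoidable.

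## 6 Lower Bound Analysis

### 6.1 Setup

In Sections 6.1, 6.2 and 7, $C$ denotes constants that depend only on $c'$. Choose $\lambda>0$ and an integer $k\ge2$ with
$$\lambda\le\frac1{C_0\log m},\qquad(2\lambda)^k\le m^{-2},\tag{1}$$
where $C_0=C_0(c')\ge6$ is sufficiently large. Put $\eta=\lambda^4$.

**The prior.** Let $z_0<\dots<z_{k-1}$ be the extremal points of the Chebyshev polynomial of degree $k-1$ rescaled to $[c,c']$. Let $\psi_l$ be the Lagrange weights for which $\sum_l\psi_lP(z_l)=P(0)$ whenever $\deg P<k$. Their signs alternate, so $H=\sum_l|\psi_l|$ is the modulus of that Chebyshev polynomial at $0$. Hence
$$1\le H\le\left(\frac{\sqrt{c'}+\sqrt c}{\sqrt{c'}-\sqrt c}\right)^{k}.\tag{2}$$

Client $i$ has *type* $\tau_i=(s_i,p_i)$, where $u_i=\zeta s_i$. For $|\theta|\le1/(2H)$, draw the types independently from
$$\pi_\theta(s,z_l)=\frac{|\psi_l|}{2H}+\theta\,\nu(s,z_l),\qquad\nu(s,z_l)=\frac{s\psi_l}2.$$
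Then $\mathbb Es_i=\theta$. The score $h=\nu/\pi_\theta$ has mean zero and satisfies $|h|\le2H$. If two power series $G_s(z)=\sum_lc_l^sz^l$, $s=\pm1$, have the same constant term, then
$$\Big|\sum_{s,z}\nu(s,z)G_s(z)\Big|\le\frac H2\sum_s\sum_{l\ge k}|c_l^s|.\tag{3}$$
Let $P_\theta$ be the law of the transcript. Our goal is to bound $\mathrm{TV}(P_\theta,P_{-\theta})$.

**Reductions.** Fix the seed, and let $X_{it}=s_i\mathbf 1\{i\in\mathcal A^t\}$. Then $Y^t$ is drawn from a kernel $Q_t(\cdot\mid Y^{<t},X_t)$ that does not otherwise depend on the types. Put
$$K_\theta=\sum_tI(X_t;Y^t\mid\tau,Y^{<t}).$$
If the attendance information is at most $K$ throughout $\mathcal H$, the average of $K_\theta$ over the seed is at most $K$.

We may assume that all kernels have positive densities. To arrange this, replace $X_t$ in each round, with probability $\alpha$, by a uniform element of $\{-1,0,1\}^m$. The transcript law moves by at most $T\alpha$ in total variation. Mutual information is convex in the channel and is at most $m\log2$ per round, so $K_\theta$ grows by at most $\alpha T^2m$. We let $\alpha\to0$ at the end.

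**Auxiliary conditioning.** Let $q=\sqrt{c'}$. Realize the event $j\in\mathcal A^t$ as the success of two independent coins: a coin $\omega_{jt}$ of bias $q$, and a coin of bias $p_j/q$. In each round, draw independent uniform variables $\vartheta_0,\dots,\vartheta_m$ and let $\mathcal P_t=\{j:\vartheta_j<\vartheta_0\}$. Define
$$w_{jt}=\omega_{jt}/q\ \text{ if }j\in\mathcal P_t,\qquad w_{jt}=1\ \text{ otherwise}.$$
Given $(\tau,w)$, the uplinks are independent with probabilities $w_{jt}p_j\le q$. The protocol never sees $w$, which serves only the analysis.

**Quiet clients.** Let $f_t$ be the density of $Y^t$ given $(\tau,w,Y^{<t})$. Let $f_{it}^x$ be the same density with $X_{it}$ set to $x\in\{-1,0,1\}$. Define
$$\bar f_{it}=\sum_xf_{it}^x,\qquad r_{it}=\Big(\frac{f_{it}^x}{\bar f_{it}}-\frac13\Big)_{x}\in\mathbb R^3,\qquad v_{it}=\sum_y\bar f_{it}(y)\|r_{it}(y)\|^2,\qquad a_{it}^s=\frac{f_{it}^s}{f_{it}^0}-1.$$
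Note that $\|r_{it}\|\le1$ and $v_{it}\le3$. Accumulate these quantities along the transcript:
$$\Gamma_{it}=\sum_{l\le t}\big(\|r_{il}(Y^l)\|^2+v_{il}\big),\qquad S_{it}^s=\sum_{l\le t}w_{il}a_{il}^s(Y^l),\qquad\mathcal L_{it}(s,z)=\prod_{l\le t}\big(1+zw_{il}a_{il}^s(Y^l)\big).$$
None of them depends on $\tau_i$. The polynomial $\mathcal L_{it}(s,z)$ is the likelihood ratio of the first $t$ records under $\tau_i=(s,z)$ against $p_i=0$.

Client $i$ is *quiet through $t$* if $\Gamma_{it}\le3\eta$ and $|S_{il}^s|\le\lambda$ for all $l\le t$ and $s=\pm1$. Let $T_i$ be the first round in which this fails, or $T$ if it never does. Let $\mathcal E_i$ be the event that $\Gamma_{it}\le3\eta$ and $|S_{it}^s|>\lambda$ for some $t$ and $s$. Outside $\mathcal E_i$, a client that stops being quiet has $\Gamma_{iT_i}>3\eta$.

### 6.2 Key Lemmas

The likelihood ratio of a quiet client is controlled on a large complex disk. By (3), such a client reveals almost nothing about $\theta$.

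**Lemma 1 (Quiet Clients).**

(a) If $i$ is quiet through $t$, then $\frac12\le|\mathcal L_{it}(s,z)|\le2$ for $s=\pm1$ and all complex $|z|\le1/(2\lambda)$.

(b) For every fixed $w$, and all fixed types with probabilities in $[0,c']$, we have $\mathbb P(\mathcal E_i)\le m^{-2}$.

Making a client non-quiet costs attendance information. Let $v_{it}^*$ be the mean, over $\omega_t$, of the value that $v_{it}$ would take if $\mathcal P_t=[m]$. It depends only on $(\tau_{-i},Y^{<t})$. Put $V=\sum_i\mathbb E\sum_{t\le T_i}v_{it}^*$.

**Lemma 2 (Information Budget).** We have $\sum_i\mathbb E\sum_{t\le T_i}v_{it}\le V\le CK_\theta/c$.

Thus roughly $K$ clients are non-quiet. Their scores could still add up to $K$ rather than $\sqrt K$, because which clients are non-quiet may depend on the hidden types. The next lemma limits that dependence. For a pair $i\ne j$, a prime on a quantity of client $i$ means that it is computed with $p_j=0$, along the same records and the same $w$.

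**Lemma 3 (Stability).** There are random variables $D_{ij}\ge0$ with $\sum_{i\ne j}\mathbb ED_{ij}^2\le C(V+1)\log(mT)$ such that, whenever $j$ is quiet through $T$,
$$\big|\min\{\Gamma_{iT_i},1\}-\min\{\Gamma'_{iT_i},1\}\big|\le D_{ij}.$$
The time $T_i$ is unprimed in both terms.

**Lemma 4 (Indistinguishability).** If the attendance information is at most $K$ throughout $\mathcal H$, then for $0\le\theta\le1/(2H)$,
$$\mathrm{TV}(P_\theta,P_{-\theta})\le\theta\sqrt{\Lambda_0(K+1)},\qquad\Lambda_0=\frac{CH^2\log(mT)}{c\,\lambda^8}.$$

### 6.3 Main Results

**Theorem 1.** Suppose a $T$-round protocol is $\epsilon$-accurate and has attendance information at most $K$ on every instance of $\mathcal H$. Then
$$K+1\ge\frac{n_\epsilon}{\Lambda},\qquad\Lambda=e^{C_1\sqrt{\log m}}\log(2T),$$
where $C_1$ depends only on $c$ and $c'$. If $c\le(\log m)^{-2}\le c'/4$, one may instead take $\Lambda=C(\log m)^{11}\log(2T)$, with $C$ depending only on $c'$.

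**Corollary 1.** Suppose that clients learn about their uplinks only from the content of the server's broadcast. Let $B\ge1$, and assume one of the following.

(a) The server's memory between rounds and its broadcast together occupy at most $B$ bits.

(b) The server has unlimited memory and broadcast, but sees only the sum of the received messages in an abelian group of size at most $2^B$.

Then every $\epsilon$-accurate protocol has
$$BT\ge n_\epsilon\,e^{-C_2\sqrt{\log m}},\qquad C_2=C_2(c,c').$$
In particular, if $BT<me^{-C_2\sqrt{\log m}}$, some instance of $\mathcal H$ has
$$\mathbb E|\nabla F(\hat x)|^2\ge\frac{\zeta^2}{6BT}\,e^{-C_2\sqrt{\log m}}.$$
Conversely, if $B\ge2\lceil\log_2(m+1)\rceil$, then $T=O\big((1+n_\epsilon/B)\log(2n_\epsilon)/c\big)$ rounds suffice in both settings.

**Remark 1.**

(1) **On acknowledgments.** At $\epsilon=\zeta/\sqrt m$, Corollary 1 requires $BT\ge m^{1-o(1)}$. With acknowledgments, Section 4 achieves $BT=O(\log^2m)$. The separation is exponential.

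(2) **On speedup.** Until $BT$ approaches $m$, a larger population improves the worst-case error over that of a poll of $BT$ clients by at most a factor $m^{o(1)}$. Setting (b) describes secure aggregation when the list of contributors is withheld. There, summing many clients at once is essentially no better than giving each client its own slot.

(3) **On other objectives.** Let $\mu_+$ and $\mu_-$ be laws on client objectives with $|\mu_+-\mu_-|\le\theta(\mu_++\mu_-)$. Give a client of sign $s$ an objective drawn from $\frac12(\mu_++\mu_-)+\frac s{2\theta}(\mu_+-\mu_-)$, placing the draws for both signs in the seed. Under $\pi_{\pm\theta}$ the objectives have law $\mu_\pm$. Lemma 4 therefore also limits a protocol's ability to distinguish these two populations.

(4) **On the loss factor.** Theorem 1 is informative when $n_\epsilon$ exceeds $\Lambda$. It gives no bound for fixed $\epsilon/\zeta$ as $m\to\infty$.

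The next result shows that it also matters how the information is spread over the clients.

Call a protocol *$\rho$-private* if there are numbers $\rho_{it}\ge0$, determined by $(R,Y^{<t},F_i)$, with two properties. First, $\sum_t\rho_{it}\le\rho$ along every transcript. Second, whatever the data and attendance of the other clients, the order-2 Rényi divergence of the law of $Y^t$ with $i$ heard from its law with $i$ unheard is at most $\rho_{it}$.

This is round-by-round Rényi accounting [19, 20], conditional on the seed. It covers, for example, the repeated release of clipped sums with Gaussian noise. It permits attendance information of order $m$.

**Theorem 2.** Fix $c$, $c'$ and $\rho>0$. There are constants $C_3,C_4>0$ such that the following holds for all large $m$. No $\rho$-private protocol is $\epsilon$-accurate for $\epsilon=\zeta m^{-C_3/\log\log m}$, whatever its number of rounds and record size. Some $\rho$-private protocol is $\epsilon$-accurate for $\epsilon=\zeta m^{-C_4/\log\log m}$.

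For comparison, suppose each client receives a private acknowledgment that is exempt from the accounting. Clients can then send their values until acknowledged. Adding $O(\log m)$ noisy sums, each with noise variance $O(\zeta^2\log m)$, gives error $O(\zeta\log m/m)$.

## 7 Proofs of Selected Results

This section proves Lemmas 1–4. The remaining proofs are in the Appendix.

We begin with elementary facts, omitting the indices $i,t$. Since $f^s-f^0=\bar f\,(r_s-r_0)$,
$$|f^s-f^0|\le\sqrt2\,\bar f\|r\|,\qquad|a^s|\le5\|r\|\ \text{ wherever }\|r\|\le1/20.\tag{4}$$
Let $\delta^s=\sum_y(f^s-f^0)^2/(f^s+f^0)$. Then
$$v\le\delta^++\delta^-,\qquad\delta^s\le36v.\tag{5}$$
The first inequality holds because the entries of $r$ sum to zero, so $\|r\|^2\le\sum_s(r_s-r_0)^2$. For the second, use (4) and $f^s+f^0\ge\bar f/3$ where $\|r\|\le1/6$. Elsewhere the summand is at most $\bar f\le36\bar f\|r\|^2$.

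We also use a *test experiment*. Given $(\tau_{-i},Y^{<t})$, run round $t$ with $X_{it}$ uniform on $\{-1,0,1\}$ and independent of the other coordinates and of $\omega_t$. For $\mathcal P\subseteq[m]\setminus\{i\}$, let $r_{\mathcal P}$ be the posterior law of $X_{it}$ given $Y^t$ and $(\omega_{jt})_{j\in\mathcal P}$, minus the uniform law. Then $r_{\mathcal P}$ is a martingale as $\mathcal P$ grows, and
$$r_{it}(Y^t)=r_{\mathcal P_t\setminus\{i\}},\qquad v_{it}=3\,\mathbb E\big[\|r_{\mathcal P_t\setminus\{i\}}\|^2\mid w_t\big],\qquad v_{it}^*=3\,\mathbb E\|r_{[m]\setminus\{i\}}\|^2.\tag{6}$$

**Proof of Lemma 1.** (a) By (4), each term $zw_{il}a_{il}^s$ has modulus at most $C\lambda\le1/2$. Using $|\log(1+x)-x|\le|x|^2$,
$$|\log\mathcal L_{it}(s,z)|\le|z|\lambda+C|z|^2\eta\le\tfrac12+C\lambda^2\le\log2.$$

(b) We use Freedman's inequality [18]. A martingale $M$ with $M_0=0$ and increments bounded in modulus by $b$ satisfies
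$$\mathbb P\big(\exists t:\ |M_t|\ge x,\ \langle M\rangle_t\le v\big)\le2\exp\big(-x^2/(2v+2bx)\big).$$

First suppose $p_i=0$, so that $a_{it}^s(Y^t)$ has conditional mean zero. Let
$$\xi_t=w_{it}a_{it}^s(Y^t)\,\mathbf 1\{\|r_{it}(Y^t)\|^2\le3\eta\}.$$
By (4), $|\xi_t|\le C\sqrt\eta$, and the conditional second moment of $\xi_t$ is at most $Cv_{it}$. Its conditional mean has modulus at most
$$w_{it}\sum_{y:\,\|r_{it}(y)\|^2>3\eta}|f_{it}^s-f_{it}^0|\le Cv_{it}/\sqrt\eta.$$
While $\Gamma_{it}\le3\eta$, we have $S_{it}^s=\sum_{l\le t}\xi_l$. The compensator of this sum has modulus at most $C\lambda^2\le\lambda/2$, and its predictable variation is at most $C\lambda^4$. Applying Freedman's inequality for both signs gives $\mathbb P(\mathcal E_i)\le4e^{-1/(C\lambda)}$.

Now let $p_i>0$. At the first round witnessing $\mathcal E_i$, both sums $S_{it}^\pm$ are at most $\lambda+C\lambda^2$. The likelihood ratio at that time is therefore at most $\exp(p_iS_{it}^{s_i})\le2$. Hence $\mathbb P(\mathcal E_i)\le8e^{-1/(C\lambda)}\le m^{-2}$ by (1). ∎

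**Proof of Lemma 2.** The event $\{T_i\ge t\}$ is determined by $(\tau_{-i},w_{<t},Y^{<t})$, and $w_t$ is independent of these variables. The first inequality follows from (6) and Jensen's inequality.

Define $\delta_{it}^{*s}$ from $\delta_{it}^s$ in the same way that $v_{it}^*$ was defined from $v_{it}$. Given $(\tau_{-i},w_{<t},Y^{<t})$, the posterior of $\tau_i$ is proportional to $\pi_\theta\mathcal L_{i,t-1}$. Each sign has prior probability at least $1/4$. On $\{T_i\ge t\}$, Lemma 1(a) shows that its posterior probability is at least $1/16$. By (5),
$$\mathbb E\big[\mathbf 1\{T_i\ge t\}\,v_{it}^*\big]\le\mathbb E\big[\mathbf 1\{T_i\ge t\}(\delta_{it}^{*+}+\delta_{it}^{*-})\big]\le16\,\mathbb E\delta_{it}^{*s_i}.\tag{7}$$

The record depends on $\omega_t$ only through $X_t$, whose coordinates are independent given $(\tau,Y^{<t},\omega_t)$. Hence
$$I(X_t;Y^t\mid\tau,Y^{<t})\ge I(X_t;Y^t\mid\tau,Y^{<t},\omega_t)\ge\sum_iI(X_{it};Y^t\mid\tau,Y^{<t},\omega_t).$$
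A binary input with prior $(1-x,x)$ and output densities $f^0,f^s$ has mutual information at least $\frac14\min\{x,1-x\}\,\delta^s$. This follows from $\mathrm{KL}(f\|g)\ge\sum(\sqrt f-\sqrt g)^2$ and the triangle inequality.

With probability $q$ we have $\omega_{it}=1$, and then $x=p_i/q\in[c,q]$. So the last sum is at least $(c/C)\sum_i\mathbb E\delta_{it}^{*s_i}$. Combine this with (7) and sum over $t$. ∎

**Proof of Lemma 3.** Setting $p_j=0$ changes both the vectors $r_{it}$ and the weights $\bar f_{it}$. We measure the two effects separately:
$$d_{ij}^2=\sum_{t\le T_i}\Big(\|r_{it}-r'_{it}\|^2(Y^t)\,\mathbf 1\{f_t(Y^t)\le2f_{jt}^0(Y^t)\}+\sum_y\bar f'_{it}\|r_{it}-r'_{it}\|^2\Big),$$
$$\tilde d_{ij}=\sum_{t\le T_i}|\tilde d_{ijt}|,\qquad\tilde d_{ijt}=\sum_y(\bar f'_{it}-\bar f_{it})\|r_{it}\|^2.$$
If $j$ is quiet through $T$, every indicator equals one, by (4). Replacing the weights changes $\Gamma_{iT_i}$ by at most $\tilde d_{ij}$. Replacing the vectors afterwards changes its square root by at most $d_{ij}$, by Minkowski's inequality. Since $x\mapsto\min\{x^2,1\}$ is 2-Lipschitz, we may take $D_{ij}=2d_{ij}+\tilde d_{ij}$.

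*(a) Bounding $d_{ij}$.* Fix $i$, $t$, $\tau$ and the past. Condition on $\mathcal P=\mathcal P_t\setminus\{i,j\}$ and on its coins. Let $\bar f^{[b]},r^{[b]}$ be the values of $\bar f_{it},r_{it}$ when $\omega_{jt}=b$ is also revealed.

Then $\bar f'_{it}=\bar f^{[0]}$ and $r'_{it}=r^{[0]}$. Whatever $w_{jt}$ is, $r_{it}$ lies on the segment between $r^{[0]}$ and $r^{[1]}$. Therefore
$$\sum_y\bar f'_{it}\|r_{it}-r'_{it}\|^2\le\Psi_j:=\sum_y\bar f^{[0]}\|r^{[1]}-r^{[0]}\|^2.$$
Given $\omega_{jt}=1$, client $j$ is unheard with probability at least $1-q$. Thus $\bar f^{[1]}\ge(1-q)\bar f^{[0]}$. In the test experiment, under the same conditioning,
$$3\,\mathbb E\|r_{\mathcal P\cup\{j\}}-r_{\mathcal P}\|^2=\sum_y\frac{q(1-q)\bar f^{[0]}\bar f^{[1]}}{(1-q)\bar f^{[0]}+q\bar f^{[1]}}\,\|r^{[1]}-r^{[0]}\|^2\ge\frac{q(1-q)}2\,\Psi_j.$$

By construction, $\mathcal P$ has the law of the set of predecessors of $j$ in a uniformly random ordering of $[m]\setminus\{i\}$. For each ordering, the martingale increments are orthogonal. So (6) gives $\sum_j\mathbb E\Psi_j\le Cv_{it}^*$.

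Since $f_{jt}^0\le\bar f'_{it}$, the first summand of $d_{ij}^2$ has conditional mean at most twice the second. Hence $\sum_{i\ne j}\mathbb Ed_{ij}^2\le CV$.

*(b) Bounding $\tilde d_{ij}$.* Fix $w_t$ as well, and let $P$ be the product law of $X_t$ in the test experiment. The function
$$\Phi(x)=\sum_yQ_t(y\mid Y^{<t},x)\|r_{it}(y)\|^2$$
takes values in $[0,1]$ and has mean $v_{it}/3$. We may assume $v_{it}>0$, since otherwise every $\tilde d_{ijt}$ vanishes. The law $\tilde P=3\Phi P/v_{it}$ satisfies $\mathrm{KL}(\tilde P\|P)\le\log(3/v_{it})$, and
$$\tilde d_{ijt}=v_{it}\,\frac{\tilde P(X_{jt}=0)-P(X_{jt}=0)}{P(X_{jt}=0)}.$$
The denominator is at least $1-q$. Divergence from a product law dominates the sum of the marginal divergences, so Pinsker's inequality gives
$$\sum_j\tilde d_{ijt}^2\le Cv_{it}^2\log(3/v_{it}).$$
By the Minkowski and Cauchy–Schwarz inequalities,
$$\sum_j\tilde d_{ij}^2\le C\Big(\sum_{t\le T_i}v_{it}\Big)\Big(\sum_{t\le T_i}v_{it}\log\frac3{v_{it}}\Big).$$
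The first factor is at most $3\eta+3\le4$. In the second, use $v\log(3/v)\le v\log(3mT)+1/(mT)$. Summing over $i$ and applying Lemma 2 gives $\sum_{i\ne j}\mathbb E\tilde d_{ij}^2\le C(V+1)\log(mT)$. ∎

**Proof of Lemma 4.** Fix the seed and any $|\theta|\le1/(2H)$. The score of the records $Y$ is $\mathbb E[\sum_ih_i\mid Y]$, where $h_i=h(\tau_i)$. We subtract terms that have conditional mean zero and nearly cancel the quiet clients.

Let $J_i$ indicate that $i$ is quiet through $T$, and define
$$\chi_i=J_i\min\{1,(2-\Gamma_{iT}/\eta)_+\},\qquad\mathcal L_i=\mathcal L_{iT}(\tau_i),\qquad U_i=h_i\chi_i/\mathcal L_i.$$
Given $(\tau_{-i},w,Y)$, the posterior of $\tau_i$ is proportional to $\pi_\theta\mathcal L_i$, and $\chi_i$ is constant. Since $\nu$ has total mass zero, $\mathbb E[U_i\mid\tau_{-i},w,Y]=0$. In particular, $\mathbb E[U_ih_j]=0$ for $j\ne i$. The Fisher information $\mathcal I(\theta)$ of the records therefore satisfies
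$$\mathcal I(\theta)\le\mathbb E\Big(\sum_i(h_i-U_i)\Big)^2=\sum_i\mathbb E(h_i-U_i)^2+\sum_{i\ne j}\mathbb E[U_iU_j].\tag{8}$$

*(a) Diagonal terms.* Lemma 1(a) gives $|1-\chi_i/\mathcal L_i|\le1$. Outside $\mathcal E_i$, the event $\chi_i<1$ forces $\Gamma_{iT_i}>\eta$. Since $f_t\le\bar f_{it}$, Lemma 2 gives $\sum_i\mathbb E\Gamma_{iT_i}\le2V$. Hence
$$\sum_i\mathbb P(\chi_i<1)\le2V/\eta+1.$$

Given $(\tau,w)$, the process $M_{it}=1/\mathcal L_{it}(\tau_i)$ is a martingale, and $M_{i,t-1}\le2$ on $\{T_i\ge t\}$. With $x=w_{it}p_i$,
$$f_t=(1-x)f_{it}^0+xf_{it}^{s_i}\ge x(1-q)(f_{it}^0+f_{it}^{s_i}).$$
So (5) gives $\sum_y(f_{it}^0-f_t)^2/f_t\le Cv_{it}$, and therefore $\sum_i\mathbb E(M_{iT_i}-1)^2\le CV$. On $\{\chi_i=1\}$ we have $M_{iT_i}=1/\mathcal L_i$. Altogether,
$$\sum_i\mathbb E(h_i-U_i)^2\le CH^2(V/\eta+1).\tag{9}$$

*(b) Off-diagonal terms that cancel.* Fix $i\ne j$. A prime on a quantity of either client sets the other client's probability to zero. Thus $J'_i,J'_j,\chi'_i,\chi'_j$ depend on neither $\tau_i$ nor $\tau_j$. Define $\Delta$ by
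$$\chi_i\chi_j=J_iJ'_i(\chi_i-\chi'_i)\chi'_j+J_jJ'_j\chi'_i\chi_j+\Delta.\tag{10}$$
Put $W=1/(\mathcal L_i\mathcal L_j)$, so that $U_iU_j=h_ih_jW\chi_i\chi_j$.

Let $g$ be the density of $Y$ given $(\tau,w)$, and let $g_0$ be that density when $p_i=p_j=0$. Then
$$g/g_0=\mathcal L'_i\mathcal L_j=\mathcal L_i\mathcal L'_j,\qquad gW=g_0\,\mathcal L'_i/\mathcal L_i.\tag{11}$$
The first term of (10) is bounded by one and does not depend on $\tau_i$. In its contribution to $\mathbb E[U_iU_j]$, summing over $\tau_i$ produces the factor
$$\sum_{s,z}\nu(s,z)\,\frac{\mathcal L'_{iT}(s,z)}{\mathcal L_{iT}(s,z)}.$$
When $J_iJ'_i=1$, Lemma 1(a) shows that the ratio is analytic and bounded by $4$ on $|z|\le1/(2\lambda)$. It equals one at $z=0$. By Cauchy's estimate, its $l$-th coefficient has modulus at most $4(2\lambda)^l$. By (3) and (1), the factor has modulus at most $8Hm^{-2}$.

Since $g_0$ is a probability density and $|h_j|\le2H$, the first term of (10) contributes at most $16H^2m^{-2}$. The same argument, summing over $\tau_j$, bounds the second term.

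*(c) The remainder.* We bound $W|\Delta|$ in four cases.

1. *All four indicators equal one.* Then $\Delta=(\chi_i-\chi'_i)(\chi_j-\chi'_j)$ and $W\le4$. Lemma 3 gives $|\Delta|\le D_{ij}D_{ji}/\eta^2$.

2. *$J_i=J_j=1$ and a primed indicator vanishes*, say $J'_i=0$. Then $\Delta=\chi_i\chi_j$ and $W\le4$. If $\Delta\ne0$, then $\Gamma_{iT}<2\eta$. Either $\Gamma'_{iT}>3\eta$, which forces $D_{ij}\ge\eta$, or $\mathcal E'_i$ occurs. Since $\mathcal L_j\le2$ on $\{J_j=1\}$, Lemma 1(b) with $p_j=0$ gives $\mathbb P(\mathcal E'_i,\,J_j=1)\le2m^{-2}$.

3. *Exactly one of $J_i,J_j$ equals one.* If $J_i=0$, then $\Delta=-J'_j\chi'_i\chi_j$. If $J_j=0$, then $\Delta=-J'_i(\chi_i-\chi'_i)\chi'_j$. Consider the first situation with $\Delta\ne0$. Then $J'_i=J'_j=1$ and $\Gamma'_{iT}<2\eta$. By (11), $W=\mathcal L'_j/(\mathcal L'_i\mathcal L_j^2)\le16$. Either $\mathcal E_i$ occurs, or $\Gamma_{iT_i}>3\eta$ and hence $D_{ij}\ge\eta$. In the second situation the same conclusions hold with $i$ and $j$ exchanged.

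4. *$J_i=J_j=0$.* Then $\Delta=0$.

In every case $|\Delta|\le1$. Consequently,
$$|\mathbb E[U_iU_j]|\le CH^2\Big(\frac{\mathbb ED_{ij}^2+\mathbb ED_{ji}^2}{\eta^2}+\frac1{m^2}\Big).\tag{12}$$

*(d) Combining the bounds.* Insert (9) and (12) into (8), and apply Lemmas 2 and 3. This gives $\mathcal I(\theta)\le\Lambda_0(K_\theta+1)$. Averaging over the seed and using the Cauchy–Schwarz inequality,
$$\|\partial_\theta P_\theta\|_1\le\sqrt{\Lambda_0(K+1)}.$$
Integrating from $-\theta$ to $\theta$ proves the lemma. ∎

## 8 Conclusion

Removing the bias of unknown link probabilities requires information about who was heard. For averaging, we determined the amount up to a subpolynomial factor. Implicit gossiping obtains this information from its choice of recipients. A protocol without acknowledgments must pay for it in memory, bandwidth or rounds. A constant privacy budget for attendance, composed over rounds, makes polynomial accuracy impossible.

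Two questions remain open. The first is whether the factor $\Lambda$ can be made independent of $m$. The second is the exact attendance information needed for general non-convex objectives, for which Theorem 1 and Proposition 2 leave a gap.

## Appendix: Proofs

**Proof of Proposition 1.** After the first local step, client $i$ holds $u_i$. Averaging preserves the mean $x^\star$. In round $t$, the potential $\Phi=\sum_i(x_i-x^\star)^2$ drops by at least
$$\frac1{2m}\sum_{i,j\in\mathcal A^t}(x_i-x_j)^2,$$
whose conditional mean is at least $c^2\Phi$. So $\mathbb E\Phi\le m\zeta^2(1-c^2)^T$ after $T$ rounds.

If any client was ever heard, the server's model is held by some client, and its squared error is at most $\Phi$. Otherwise its squared error is at most $\zeta^2$, and this happens with probability at most $(1-c^2)^T$. ∎

**Proof of Proposition 2.** (i) A member's arrival delay is at most the sum of two waiting times, each dominated by a geometric variable of mean $1/c$. The maximum of $b$ such waiting times has mean at most
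$$\sum_{l\ge0}\min\{1,be^{-cl}\}\le(2+\log b)/c.$$
This gives the bound on rounds.

Given the instance and the seed, the iterates are fixed, and the records are determined by the $Nb$ arrival delays. A positive integer variable with mean at most $2/c$ has entropy at most $1+\log(2/c)$. This gives the bound on $K$.

(ii) The cohort average is unbiased, with second moment at most $(1+\beta^2)\|\nabla F(x^\ell)\|^2+(\sigma^2+\zeta^2)/b$. By smoothness,
$$\mathbb EF(x^{\ell+1})\le\mathbb EF(x^\ell)-\frac\gamma2\,\mathbb E\|\nabla F(x^\ell)\|^2+\frac{L\gamma^2(\sigma^2+\zeta^2)}{2b}.$$
Sum over $\ell$.

(iii) Take $N=1$, $\gamma=1$ and $b=\min\{m,\lceil10\zeta^2/\epsilon^2\rceil\}$. The output is the cohort mean. It is exact if $b=m$. Otherwise, by Chebyshev's inequality, it errs by more than $\epsilon$ with probability at most $1/10$. Stopping after ten times the bound in (i) adds failure probability at most $1/10$. ∎

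**Proof of Theorem 1.** Suppose $\epsilon<\zeta\theta/2$ and $m\theta^2\ge100$. Under $\pi_{\pm\theta}$, Chebyshev's inequality places $x^\star$ within $\zeta\theta/2$ of $\pm\zeta\theta$ with probability at least $0.96$. The sign of $\hat x$ then identifies the prior with probability at least $2/3-0.04$. For an $\epsilon$-accurate protocol we therefore have
$$\epsilon<\zeta\theta/2\ \text{ and }\ m\theta^2\ge100\quad\Longrightarrow\quad\mathrm{TV}(P_\theta,P_{-\theta})\ge\tfrac14.\tag{13}$$

Take $\theta=1/(10\sqrt{\Lambda_0(K+1)})$, which is at most $1/(2H)$. Lemma 4 bounds the distance by $1/10$. So one hypothesis of (13) fails, and
$$K+1\ge n_\epsilon/(10^4\Lambda_0).$$

For the first claim, choose $\lambda=e^{-\sqrt{\log m}}/(C_0\log m)$ and $k=\lceil2\sqrt{\log m}\rceil$. These satisfy (1), and (2) gives $10^4\Lambda_0\le e^{C_1\sqrt{\log m}}\log(2T)$.

For the second claim, raise $c$ to $(\log m)^{-2}$, which only shrinks $\mathcal H$. Choose $\lambda=1/(C_0\log m)$ and $k=\lceil2\log m\rceil$. Then (2) gives $H\le\exp(3k\sqrt{c/c'})\le C$, so $\Lambda_0\le C(\log m)^{10}\log(mT)$. ∎

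**Proof of Corollary 1.** In (a), take the memory and the broadcast as the record. In (b), take the received sum as the record and put the server's coins in the seed. In both cases $K+1\le2BT$.

If $T\ge m$, the first claim is trivial. Otherwise $\log(2T)\le\log(2m)$, and the claim follows from Theorem 1.

For the second claim, take $\epsilon^2=\zeta^2e^{-C_2\sqrt{\log m}}/(2BT)$. By the first claim, the protocol is not $\epsilon$-accurate. Since $\nabla F(\hat x)=\hat x-x^\star$, some instance has $\mathbb E|\nabla F(\hat x)|^2\ge\epsilon^2/3$.

For the converse, split the cohort of Proposition 2(iii) into groups of at most $\lfloor B/2\rfloor$ clients. Give each group its own block of $\lceil\log(10b)/c\rceil$ rounds, and give each member its own bit position. During its block, a member with $u_i=\zeta$ sends the vector with only that bit set. The server keeps the bitwise OR of the block's sums and a running count of set bits. With probability at least $9/10$ every member's uplink works during its block, and the count then determines the cohort mean. ∎

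**Proof of Theorem 2.** *Lower bound.* Use the prior of Section 6.1 with $k=\lceil3\log m/\log\log m\rceil$. Fix the seed and set all $w_{it}=1$. We leave the kernels unperturbed, since privacy already makes $f_{it}^s$ absolutely continuous with respect to $f_{it}^0$.

Fix $i$, $\tau_{-i}$ and $s$, and take expectations under $p_i=0$. The variable $a_{it}^s(Y^t)$ has conditional mean zero. By joint convexity of the $\chi^2$ divergence, its conditional second moment is at most $e^{\rho_{it}}-1$. Hence, for complex $z$,
$$|\mathcal L_{it}(s,z)|^2\exp\Big(-|z|^2\sum_{l\le t}(e^{\rho_{il}}-1)\Big)$$
is a supermartingale. Since $\sum_t(e^{\rho_{it}}-1)\le e^\rho$, we get
$$\mathbb E|\mathcal L_{iT}(s,z)|^2\le\exp(|z|^2e^\rho).$$

Apply Parseval's identity on the circle of radius $r_0=\sqrt{ke^{-\rho}}$, which is at least $2$ for large $m$. The coefficients of $\mathcal L_{iT}(s,\cdot)$ satisfy $\mathbb E|c_l^s|\le r_0^{-l}e^{k/2}$.

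Let $g^{(i)}$ be the density of the records under $p_i=0$. Differentiating the product prior gives
$$\partial_\theta P_\theta=\sum_i\mathbb E_{\tau_{-i}}\Big[g^{(i)}\sum_{s,z}\nu(s,z)\mathcal L_{iT}(s,z)\Big].$$
By (3), $\|\partial_\theta P_\theta\|_1\le2mH(e^{\rho+1}/k)^{k/2}$. This holds for every seed. At $\theta=1/(2H)$ we obtain
$$\mathrm{TV}(P_\theta,P_{-\theta})\le m(e^{\rho+1}/k)^{k/2}=m^{-1/2+o(1)}.$$
By (2), $\theta\ge m^{-O(1/\log\log m)}$. So (13) rules out $\epsilon$-accuracy for every $\epsilon<\zeta\theta/2$ once $m$ is large.

*Upper bound.* For $k=\lfloor\log m/(2\log\log m)\rfloor$ rounds, record
$$Z_{it}=\mathbf 1\{i\in\mathcal A^t,\ u_i=\zeta\}+\mathcal N(0,k/\rho)$$
for every client $i$, with independent noises. Each round has order-2 Rényi divergence at most $\rho/k$, so the protocol is $\rho$-private.

Put $\hat b_i=1-\prod_t(1-Z_{it})$ and output $\hat x=\zeta\big(\frac2m\sum_i\hat b_i-1\big)$. Given the links, the $\hat b_i$ are independent and have variance at most $(1+k/\rho)^k$. The mean of $\hat b_i$ is the indicator that $u_i=\zeta$ and $i$ was heard at least once. Therefore
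$$\mathbb E|\hat x-x^\star|\le2\zeta\Big((1-c)^k+\sqrt{(1+k/\rho)^k/m}\Big)\le\zeta m^{-\Omega(1/\log\log m)}.$$
Markov's inequality completes the proof. ∎
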